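# Free measurements and the error exponents of fermionic quasi-free states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether non-interacting fermionic states can be discriminated optimally without making the fermions interact. The states are translation- and gauge-invariant quasi-free states of a chain with $d$ modes per site, with symbols bounded away from $0$ and $I$. The measurements, which we call free, include all collective and adaptive protocols of fermionic linear optics. If the symbol functions commute almost everywhere, particle counting attains the Stein, Chernoff, direct and strong converse exponents. Otherwise free measurements are strictly suboptimal for the Stein and Chernoff exponents, for the direct exponent at every positive rate below the relative entropy, and for the strong converse exponent whenever its optimal Rényi order lies in $(1,+\infty)$. They remain so when $o(n)$ interacting gates of bounded size are allowed on $n$ sites. The loss in the Stein exponent lies between two constant multiples of the mean squared Hilbert–Schmidt norm of the commutator of the symbols. This follows from a dimension-free two-sided estimate for measured Rényi divergences of every positive order other than $1/2$. For nearby hypotheses we find the free Stein exponent to leading order, and show that it can be an arbitrarily small fraction of the optimal one.

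## 1 Introduction

A test $0\le T\le I$ between two states $\rho_n$ and $\sigma_n$ has error probabilities $\varepsilon_0(T)=\operatorname{Tr}\rho_n(I-T)$ and $\varepsilon_1(T)=\operatorname{Tr}\sigma_nT$. For i.i.d. states their optimal asymptotics is well understood. The Stein exponent is the relative entropy [2], the Chernoff and direct exponents are governed by the Petz-type Rényi divergences [3, 4, 5], and the strong converse exponent is governed by the sandwiched ones [6]. After regularization these formulas extend to many correlated states [7, 8].

Quasi-free states of a fermionic chain are among the few correlated states for which the regularized quantities can be evaluated. This was done for one mode per site in [8, 9], and for $d$ modes per site by Maróti-Zareczky and Mosonyi [1]. The hypotheses are then given by functions $\hat{\mathbf q},\hat{\mathbf r}$ on the circle with values in the $d\times d$ matrices, subject to
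$$cI\le\hat{\mathbf q}(x),\hat{\mathbf r}(x)\le(1-c)I\qquad\text{for some }c\in(0,1/2).\tag{1.1}$$
A main finding of [1] is that the case $d=1$ is asymptotically classical, whereas for $d\ge2$ non-commutativity survives regularization. It is also shown there that the regularized measured Rényi divergence of order $\alpha$ equals the regularization of the $(\alpha,z)$-divergence $D^*_\alpha:=D_{\alpha,\max\{\alpha,1-\alpha\}}$.

These results optimize over all measurements on the Fock space, although the states themselves involve no interaction. It is therefore natural to ask what the surviving non-commutativity demands of the measuring device. *Does an optimal test between two non-interacting states need interactions?*

The measurements available without interactions are those of fermionic linear optics [10, 11]. They combine ancillary modes, evolutions under quadratic Hamiltonians, particle counting and feed-forward. The Hamiltonians may have any range and may contain pairing terms, so these measurements can be highly entangled across the sample. We work with a class containing all of them: a measurement is *free* if its operators are sums of multiples of pure Gaussian states. More generally, we allow a number $k$ of non-Gaussian modes in each of these pure states. This covers protocols with $k/4$ quartic gates.

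In this paper we show that the answer is decided by
$$\Xi:=\frac1{2\pi}\int_0^{2\pi}\big\|[\hat{\mathbf q}(x),\hat{\mathbf r}(x)]\big\|_2^2\,\mathrm dx .\tag{1.2}$$
Our first result needs neither translation invariance nor a limit. Let $D^{[k]}_\alpha$ be the Rényi divergence measured with at most $k$ non-Gaussian modes. For symbols $cI\le Q,R\le(1-c)I$ on any finite number of modes, and every $\alpha\in(0,+\infty)\setminus\{1/2\}$, we prove
$$\kappa\|[Q,R]\|_2^2-Kk\ \le\ D^*_\alpha(\widehat\omega_Q\|\widehat\omega_R)-D^{[k]}_\alpha(\widehat\omega_Q\|\widehat\omega_R)\ \le\ K\|[Q,R]\|_2^2 .\tag{1.3}$$
The positive constants depend only on $c$ and $\alpha$. For chains satisfying (1.1), it follows that the Stein exponent of free measurements lies between $D^{\rm reg}-K\Xi$ and $D^{\rm reg}-\kappa\Xi$.

The Chernoff and direct exponents are not governed by measured Rényi divergences, and they need a separate argument. Together the two arguments give a dichotomy under (1.1).

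1. If $\Xi=0$, counting particles in a suitable basis of modes attains all four exponents.
2. If $\Xi>0$, a number of non-Gaussian modes proportional to $n$ is necessary to attain any of the following: the Stein exponent, the Chernoff exponent, the direct exponent at a rate $0<r<D^{\rm reg}$, or the strong converse exponent at a rate whose optimal Rényi order lies in $(1,+\infty)$.

We do not obtain a closed formula for the free exponents in the second case. For nearby hypotheses, however, we show that the free Stein exponent equals $2D^{\rm reg}_{1/2,1/2}$ up to third order. For two-band thermal states with energies $\pm1$ and slightly rotated eigenvectors, it is asymptotically a fraction $\tanh\beta/\beta$ of the optimum at inverse temperature $\beta$.

The closest earlier work concerns bosons. Turner, Lami, Guta and Adesso [14] determine when Gaussian measurements attain the max-relative entropy of two Gaussian states. Girardi, Rizzo, Turner, Adesso and Lami [15] study the Stein exponent under collective Gaussian measurements. In that setting the outcomes are normally distributed, and no such reduction is available for adaptive fermionic protocols. Other restrictions on the measurement, namely locality and covariance, are treated in [16, 17]. Single-copy and joint measurements on fermionic Gaussian states are compared, in terms of sample complexity, in [18]. For unrestricted measurements, non-commutativity forces a strict gap in (1.3) on a single copy [13], but that gap disappears under regularization. We know of no earlier separation between free and unrestricted error exponents for fermionic quasi-free states, even in the i.i.d. case, which is included here as the case of constant symbols.

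The lower bound in (1.3) starts from the complex interpolation approach to data processing [19, 20]. We keep the Laplacian term that the three-lines theorem discards, and bound it by an uncertainty relation for Gaussian measurement vectors. The upper bound uses the Fuchs–Caves measurement [21]. For the direct exponents we show that an optimal free test would be incompatible with the strict decrease in $z$ of the regularized $(\alpha,z)$-quantities of [1]. Their dependence on $z$ thus has an operational consequence.

Section 2 fixes notation and defines the classes of measurements. Section 3 contains three estimates for nearly Gaussian vectors. In Section 4 we prove (1.3) and the dichotomy. Nearby hypotheses are treated in Section 5.

## 2 Preliminaries

### 2.1 General

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $P^\perp=I-P$. The letters $\kappa,K$ denote positive constants that may change between occurrences. They never depend on the number of modes or on the measurement.

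For positive definite $A,B$ let
$$\mathcal Q_{\alpha,z}(A\|B)=\operatorname{Tr}\big(A^{\frac\alpha{2z}}B^{\frac{1-\alpha}z}A^{\frac\alpha{2z}}\big)^z,\qquad\psi_{\alpha,z}=\log\mathcal Q_{\alpha,z}.$$
Note that $\mathcal Q_{\alpha,z}(A\|B)=\mathcal Q_{1-\alpha,z}(B\|A)$. For states, $D_{\alpha,z}=\psi_{\alpha,z}/(\alpha-1)$, and $D_1^*:=D$ is the Umegaki relative entropy. The classical Rényi $\alpha$-divergence of the outcomes of any measurement is at most $D_\alpha^*$.

Araki's inequality [22] states that $\operatorname{Tr}(A^{r/2}X^rA^{r/2})^{p/r}\le\operatorname{Tr}(A^{1/2}XA^{1/2})^p$ for $A,X\ge0$, $p>0$ and $0<r\le1$. For $0\le T\le I$ and $0<s\le s'$ we have $T^{s'/s}\le T$, and hence
$$\operatorname{Tr}(A^{s/2}TA^{s/2})^{1/s}\le\operatorname{Tr}(A^{s'/2}TA^{s'/2})^{1/s'}.\tag{2.1}$$

By an *expression* in self-adjoint matrices $A,B$ we mean a matrix obtained from them by a fixed finite sequence of linear combinations, products, exponentials, logarithms and real powers. We require that $A,B$ be uniformly bounded, and that each function be applied to self-adjoint matrices with spectra in a fixed compact interval on which it is analytic. The following facts hold uniformly in the dimension, by induction on the length of the expression.

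- **(E1)** Any two expressions satisfy $\|[X,X']\|_2\le K\|[A,B]\|_2$. This follows from the Leibniz rule and the bound $\|[f(A),X]\|_2\le\operatorname{Lip}(f)\|[A,X]\|_2$, which is evident in an eigenbasis of $A$.
- **(E2)** An expression is a uniform norm limit of non-commutative polynomials in $A,B$, by the Weierstrass theorem.
- **(E3)** Its Fréchet derivatives of any fixed order are bounded for the operator norm, by the Cauchy integral formula.

### 2.2 Fermionic systems

For $N$ modes and a symbol $0<Q<I$, the quasi-free density operator is
$$\widehat\omega_Q=\det(I-Q)\,\Gamma(W_Q),\qquad W_Q=Q(I-Q)^{-1}.$$
Here $\Gamma(W)=\bigoplus_jW^{\wedge j}$ is multiplicative and $\operatorname{Tr}\Gamma(W)=\det(I+W)$. Consequently [1, Section 4.1],
$$\psi_{\alpha,z}(\widehat\omega_Q\|\widehat\omega_R)=\alpha\operatorname{Tr}\log(I-Q)+(1-\alpha)\operatorname{Tr}\log(I-R)+\operatorname{Tr}\log\Big(I+\big(W_Q^{\frac\alpha{2z}}W_R^{\frac{1-\alpha}z}W_Q^{\frac\alpha{2z}}\big)^z\Big).\tag{2.2}$$

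Our measurements need not conserve the particle number, so we also use Majorana operators $\gamma_1,\dots,\gamma_{2N}$; see [11]. For $f\in\mathbb C^{2N}$ put $\gamma(f)=\sum_jf_j\gamma_j$, so that $\gamma(f)^*=\gamma(\bar f)$ and $\{\gamma(f),\gamma(g)\}=2f^{\mathsf T}g$. For a complex antisymmetric matrix $Y$ put $J(Y)=\frac14\sum_{j,l}Y_{jl}\gamma_j\gamma_l$. Then $J(Y)^*=J(Y^*)$ and $[J(Y),\gamma(f)]=\gamma(Yf)$, whence
$$e^{J(X)}\gamma(f)e^{-J(X)}=\gamma(e^Xf),\qquad e^{J(X)}J(Y)e^{-J(X)}=J(e^XYe^{-X}).\tag{2.3}$$

For self-adjoint antisymmetric $H$ let $\varrho_H=e^{J(H)}/\operatorname{Tr}e^{J(H)}$. The state $\widehat\omega_Q$ is of this form, with $H=\log W_Q\oplus(-\log W_Q)^{\mathsf T}$ in the basis given by the creation and annihilation operators. We have
$$\operatorname{Tr}\varrho_HJ(Y)=\tfrac14\operatorname{Tr}\tanh(H/2)Y.\tag{2.4}$$
If $Y$ is also self-adjoint, then for all real $s$,
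$$\log\operatorname{Tr}\varrho_He^{sJ(Y)}\le s\operatorname{Tr}\varrho_HJ(Y)+\tfrac14s^2\|Y\|_2^2.\tag{2.5}$$
Indeed, the second derivative of the left side is the variance of $J(Y)$ in the state $\varrho_{H'}$ with $e^{H'}=e^{sY/2}e^He^{sY/2}$. By Wick's rule this variance is $\frac12\operatorname{Tr}SY(I-S)Y\le\frac12\|Y\|_2^2$, where $S=(I+e^{-H'})^{-1}$.

### 2.3 Translation-invariant states

Let $\hat{\mathbf q},\hat{\mathbf r}$ be measurable and satisfy (1.1). Let $Q_n,R_n$ be the corresponding block Toeplitz matrices of size $N=nd$, whose spectra lie in $[c,1-c]$. The hypotheses on $n$ sites are $\rho_n=\widehat\omega_{Q_n}$ and $\sigma_n=\widehat\omega_{R_n}$. We use three known results.

- **(R1)** [1, Lemma 3.2] For every non-commutative polynomial $F$,
$$\frac1n\operatorname{Tr}F(Q_n,R_n)\to\frac1{2\pi}\int_0^{2\pi}\operatorname{Tr}F(\hat{\mathbf q}(x),\hat{\mathbf r}(x))\,\mathrm dx.$$
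By (E2), the same holds for expressions.
- **(R2)** [1, Section 4.2] The limit $\psi^{\rm reg}_{\alpha,z}=\lim\frac1n\psi_{\alpha,z}(\rho_n\|\sigma_n)$ equals $\frac1{2\pi}\int\psi_{\alpha,z}(\widehat\omega_{\hat{\mathbf q}(x)}\|\widehat\omega_{\hat{\mathbf r}(x)})\,\mathrm dx$, and likewise for $D^{\rm reg}$. Both $D^{\rm reg}_{\alpha,1}$ and $D^{\rm reg}_{\alpha,\alpha}$ tend to $D^{\rm reg}$ as $\alpha\to1$.
- **(R3)** [7, 8] Consider any two sequences of faithful states. Suppose that $\psi^{\rm reg}_{\alpha,1}$ and $\psi^{\rm reg}_{\alpha,\alpha}$ exist and are differentiable for $\alpha>0$, and that the least eigenvalues decay at most exponentially. Then the Chernoff, direct and strong converse exponents are, for $r>0$,
$$\mathrm c=-\inf_{0<\alpha<1}\psi^{\rm reg}_{\alpha,1},\qquad\mathrm d_r=\sup_{0<\alpha<1}\tfrac{\alpha-1}\alpha\big(r-D^{\rm reg}_{\alpha,1}\big),\qquad\mathrm{sc}_r=\sup_{\alpha>1}\tfrac{\alpha-1}\alpha\big(r-D^{\rm reg}_{\alpha,\alpha}\big).\tag{2.6}$$

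The symbols take values in a compact set, so the integral in (R2) is smooth in $(\alpha,z)$ and may be differentiated under the integral sign. Thus (2.6) applies to $\rho_n,\sigma_n$, as shown in [1, Section 4.3], and their Stein exponent is $D^{\rm reg}$.

### 2.4 Free measurements

For a non-zero vector $v$ in the Fock space let
$$L(v)=\{f:\gamma(f)v=0\},\qquad\nu(v)=N-\dim L(v).$$
The subspace $L(v)$ is isotropic for the form $f^{\mathsf T}g$, so $\nu(v)\ge0$. The number $\nu(v)$ is the Gaussian nullity of Mele and Herasymenko [12], and $v$ is Gaussian exactly when $\nu(v)=0$. By (2.3),
$$L(e^{J(X)}v)=e^XL(v).\tag{2.7}$$
In particular, complex powers of quasi-free density operators preserve the nullity.

A *companion* of $v$ is a Gaussian unit vector $v^0$ with $L(v^0)\supseteq L(v)$. We call the orthogonal projection onto $L(v^0)$ a *companion projection*. Companions exist because $L(v)$ extends to a maximal isotropic subspace.

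Choose an orthonormal basis $f_1,\dots,f_N$ of $L(v^0)$ whose first $N-\nu(v)$ members span $L(v)$. Then $b_j=\gamma(f_j)/\sqrt2$ are annihilation operators with vacuum $v^0$. The vector $v$ lies in the span of the $2^{\nu(v)}$ occupation basis vectors in which the first $N-\nu(v)$ modes are empty. Each of these is again a companion.

**Definition 2.1.** A finite POVM belongs to $\mathcal M_k$ if each of its operators is a finite sum of operators $|v\rangle\langle v|$ with $\nu(v)\le k$. A test $T$ belongs to $\mathcal T_k$ if $(T,I-T)\in\mathcal M_k$. Members of $\mathcal M_0$ and $\mathcal T_0$ are called *free*. We write $D_\alpha^{[k]}(\rho\|\sigma)$ for the supremum over $\mathcal M_k$ of the Rényi $\alpha$-divergence of the outcome distributions.

These classes are closed under mixing and classical post-processing. For $k\ge N$ there is no restriction. The next lemma is the adaptive form of the compression theorem of [12].

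**Lemma 2.2.** *Consider a protocol that adjoins empty ancillary modes and then performs finitely many steps, each chosen according to the earlier outcomes. A step is a unitary generated by a quadratic Hamiltonian, a measurement of an occupation number, or an even unitary in the algebra of at most $m$ Majorana operators. If every run has at most $t$ steps of the last kind, then the resulting POVM is in $\mathcal M_{mt}$.*

*Proof.* Refine the protocol by finally measuring all occupation numbers. The operator belonging to a run is then $|v\rangle\langle v|$. Here $v\otimes|0\rangle$ is obtained from an occupation basis vector by applying the adjoint steps in reverse order and projecting the ancillas onto their vacuum $|0\rangle$.

Quadratic unitaries preserve $\nu$ by (2.7). A gate of the last kind commutes with $\gamma(f)$ whenever $m$ specified coordinates of $f$ vanish, so it raises $\nu$ by at most $m$.

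All the projections are products of operators $\gamma(e)$ with $e^{\mathsf T}e=0$. If $\gamma(e)w\ne0$, then $e\notin L(w)$ and
$$L(\gamma(e)w)\supseteq\{f\in L(w):f^{\mathsf T}e=0\}\oplus\mathbb Ce.$$
Hence the projections do not raise $\nu$.

Finally, separating the sectors of the ancillary particle number gives $L(v\otimes|0\rangle)=L(v)\oplus L(|0\rangle)$. Therefore $\nu(v)=\nu(v\otimes|0\rangle)\le mt$. ∎

## 3 Estimates for vectors of small nullity

**Lemma 3.1.** *Let $v$ be a unit vector with $\nu(v)\le k$ and companion projection $P$. For every antisymmetric $Y$,*
$$\big|\langle v,J(Y)v\rangle-\tfrac12\operatorname{Tr}PY\big|\le k\|Y\|,\tag{3.1}$$
$$\|J(Y)v\|^2-|\langle v,J(Y)v\rangle|^2\ge\tfrac12\|P^\perp YP\|_2^2-k\|Y\|^2.\tag{3.2}$$

*Proof.* The matrix $S_{lj}=\frac12\langle v,\gamma_j\gamma_lv\rangle$ satisfies $\langle v,J(Y)v\rangle=\frac12\operatorname{Tr}SY$ and
$$\langle f,Sf\rangle=\tfrac12\|\gamma(\bar f)v\|^2=\|f\|^2-\tfrac12\|\gamma(f)v\|^2.$$
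Thus $0\le S\le I$, and $S$ agrees with $P$ on $L(v)\oplus\overline{L(v)}$. So $S-P$ has rank at most $2k$ and norm at most $1$, which gives (3.1).

Take $f_j,b_j$ as in Section 2.4 and let $m=\dim L(v)$. The vectors $b_l^*b_j^*v$ with $j<l\le m$ are orthonormal and orthogonal to $v$. Moreover, $b_jb_lJ(Y)v=-(f_j^{\mathsf T}Yf_l)v$. By Bessel's inequality, the left side of (3.2) is at least $\frac12\sum_{j,l\le m}|f_j^{\mathsf T}Yf_l|^2$.

The vectors $\bar f_j$ form an orthonormal basis of $\operatorname{ran}P^\perp$, so $\sum_{j,l\le N}|f_j^{\mathsf T}Yf_l|^2=\|P^\perp YP\|_2^2$. Deleting at most $k$ rows and $k$ columns lowers this sum by at most $2k\|Y\|^2$. ∎

We will need to transport these estimates. Let $g$ be invertible and let $P'$ project onto $g\operatorname{ran}P$. Since $P'^\perp gP=0=P^\perp g^{-1}P'$, we have
$$\|P'^\perp gYg^{-1}P'\|_2\le\|g\|\,\|g^{-1}\|\,\|P^\perp YP\|_2.\tag{3.3}$$
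Applying this to $g^{-1}$ gives the same inequality with the two Hilbert–Schmidt norms interchanged.

The next lemma says that the vectors of a measurement cannot be approximate eigenvectors of both $J(X)$ and its time derivative under $J(H)$. It is an uncertainty relation for joint measurements in the spirit of [24]. The change of distribution in its proof is the standard entropy argument of [25].

**Lemma 3.2.** *Let $H,X$ be self-adjoint antisymmetric matrices of norm at most $\Lambda$, and let $C=[H,X]$. Let $(|v_y\rangle\langle v_y|)_y$ be a POVM with $\nu(v_y)\le k$ and companion projections $P_y$. Put*
$$w(y)=\langle v_y,\varrho_Hv_y\rangle,\qquad e_y^2=\|P_y^\perp XP_y\|_2^2+\|P_y^\perp CP_y\|_2^2.$$
*Then for every probability distribution $\mu$ on the outcomes,*
$$\|C\|_2^2\le K\Big(D(\mu\|w)+\sum_y\mu(y)e_y^2+k\Big),$$
*where $K$ depends only on $\Lambda$.*

*Proof.* Write $\chi=\|C\|_2$ and $\tilde Y=e^{H/2}Ye^{-H/2}$. Put $V=[\tilde C,\tilde X]$ and $V_0=(V+V^*)/2$. Then $\|V\|\le K$ and $\|V_0\|_2\le K\chi$. In an eigenbasis of $H$, with eigenvalues $h_i$, formula (2.4) gives
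$$a:=\operatorname{Tr}\varrho_HJ(V_0)=\tfrac14\sum_{i,j}\Big(\tanh\frac{h_i}2-\tanh\frac{h_j}2\Big)(h_i-h_j)|X_{ij}|^2\ge\kappa\chi^2.\tag{3.4}$$

The unit vectors $\varphi_y=\varrho_H^{1/2}v_y/\sqrt{w(y)}$ satisfy $\sum_yw(y)|\varphi_y\rangle\langle\varphi_y|=\varrho_H$. They have nullity at most $k$, and the projection $P'$ onto $e^{H/2}\operatorname{ran}P_y$ is a companion projection of $\varphi_y$. We have
$$\operatorname{Tr}P'V=\operatorname{Tr}(P'\tilde CP'^\perp)(P'^\perp\tilde XP')-\operatorname{Tr}(P'\tilde XP'^\perp)(P'^\perp\tilde CP').$$
By (3.3), the second factor in each product has Hilbert–Schmidt norm at most $Ke_y$. For the first factors we use $\|\tilde C\|_2\le K\chi$ and
$$\|P'\tilde XP'^\perp\|_2\le\|P'^\perp\tilde XP'\|_2+\|\tilde X-\tilde X^*\|_2\le K(e_y+\chi).$$
The last step holds because $\tilde X-\tilde X^*$ has entries $2\sinh(\frac{h_i-h_j}2)X_{ij}$. Now (3.1) yields
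$$a_y:=\langle\varphi_y,J(V_0)\varphi_y\rangle=\operatorname{Re}\langle\varphi_y,J(V)\varphi_y\rangle\le K(e_y^2+e_y\chi+k).\tag{3.5}$$

For $s>0$, the Gibbs variational principle, Jensen's inequality and (2.5) give
$$\begin{aligned}s\sum_y\mu(y)(a-a_y)&\le D(\mu\|w)+\log\sum_yw(y)e^{s(a-a_y)}\\&\le D(\mu\|w)+\log\operatorname{Tr}\varrho_He^{s(a-J(V_0))}\le D(\mu\|w)+Ks^2\chi^2.\end{aligned}$$
Combining this with (3.4) and (3.5), we obtain
$$\kappa\chi^2\le s^{-1}D(\mu\|w)+Ks\chi^2+K\sum_y\mu(y)(e_y^2+e_y\chi+k).$$
To finish, choose $s=\kappa/(4K)$ and use $Ke_y\chi\le\frac\kappa4\chi^2+\frac{K^2}\kappa e_y^2$. ∎

For $S\subseteq\{1,\dots,2N\}$ let $\gamma_S$ be the ordered product of the $\gamma_j$ with $j\in S$. Our last estimate turns an overlap into an operator inequality. It is related in spirit to the quantum blowing-up lemma [26].

**Lemma 3.3.** *Let $\xi,\eta$ be unit vectors of nullity at most $k$ with $|\langle\xi,\eta\rangle|\ge\vartheta>0$. For every $\lambda\in(0,1)$,*
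$$|\xi\rangle\langle\xi|\le\lambda^{-4k}\big(2^k/\vartheta\big)^{2/\lambda^2}\sum_S\lambda^{|S|}\,\gamma_S|\eta\rangle\langle\eta|\gamma_S^*.\tag{3.6}$$

*Proof.* The $\gamma_S$ form an orthonormal basis for the normalized Hilbert–Schmidt product. For a unitary $X=\sum_Sc_S\gamma_S$, let $\deg X$ be the random variable $|S|$ under the distribution $|c_S|^2$. Its law is unchanged by a real orthogonal change of the Majorana operators, because such a change preserves the span of the monomials of each degree.

Each of $\xi,\eta$ is a combination of at most $2^k$ orthonormal companions. Hence some pair of companions satisfies $|\langle\xi^0,\eta^0\rangle|\ge2^{-k}\vartheta$. The algebra of the last $\nu(\xi)$ modes acts irreducibly on the span of these companions of $\xi$, and similarly for $\eta$. So $\xi=U_1\xi^0$ and $\eta^0=U_2\eta$ for unitaries $U_1,U_2$ of degree at most $2k$.

We use the canonical form of two non-orthogonal Gaussian vectors [27]. For suitable annihilation operators $b_j$ with vacuum $\eta^0$, and up to a phase,
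$$\xi^0=\prod_j(\cos\theta_j+\sin\theta_j\,b_{2j-1}^*b_{2j}^*)\,\eta^0.$$
Replacing each $b_l^*$ by the Majorana operator $b_l+b_l^*$ gives a unitary $U$ with $\xi^0=U\eta^0$. Since $\sin^2\theta\le-\log\cos^2\theta$,
$$\mathbb E\,\lambda^{-\deg U}=\prod_j(\cos^2\theta_j+\lambda^{-2}\sin^2\theta_j)\le\Big(\prod_j\cos^2\theta_j\Big)^{-1/\lambda^2}\le(2^k/\vartheta)^{2/\lambda^2}.$$

Put $X=U_1UU_2=\sum_Sc_S\gamma_S$, so that $\xi=X\eta$. Only the part of $U$ of degree at least $j-4k$ contributes to the part of $X$ of degree at least $j$. Multiplication by unitaries preserves the Hilbert–Schmidt norm, so
$$\Pr(\deg X\ge j)\le\Pr(\deg U\ge j-4k).$$
Therefore $\sum_S\lambda^{-|S|}|c_S|^2$ is at most the prefactor in (3.6). For every vector $\varphi$, the Cauchy–Schwarz inequality gives
$$|\langle\varphi,\xi\rangle|^2\le\Big(\sum_S\lambda^{-|S|}|c_S|^2\Big)\Big(\sum_S\lambda^{|S|}|\langle\varphi,\gamma_S\eta\rangle|^2\Big),$$
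which proves (3.6). ∎

## 4 Rényi divergences and error exponents under free measurements

### 4.1 Finite dimension

In this subsection $cI\le Q,R\le(1-c)I$ act on $\mathbb C^N$, and $\rho=\widehat\omega_Q$, $\sigma=\widehat\omega_R$. Let
$$M=W_R^{-1/2}\big(W_R^{1/2}W_QW_R^{1/2}\big)^{1/2}W_R^{-1/2},\qquad\text{so that}\qquad MW_RM=W_Q.$$
Then $\rho=\zeta\,\Gamma(M)\sigma\Gamma(M)$ with $\zeta=\det(I-Q)/\det(I-R)$.

Counting particles in an eigenbasis of $M$ is a free measurement that diagonalizes $\Gamma(M)$. It is the Fuchs–Caves measurement [21] of this pair. Its outcome distributions satisfy $p(y)=\zeta m_y^2q(y)$, where $m_y$ are the eigenvalues of $\Gamma(M)$. Hence
$$\psi^{\rm FC}_\alpha:=\log\sum_yp(y)^\alpha q(y)^{1-\alpha}=\alpha\operatorname{Tr}\log(I-Q)+(1-\alpha)\operatorname{Tr}\log(I-R)+\operatorname{Tr}\log(I+M^\alpha W_RM^\alpha).\tag{4.1}$$
We write $D^{\rm FC}_\alpha=D_\alpha(p\|q)$. Comparison with (2.2) shows that $D^{\rm FC}_{1/2}=D^*_{1/2}$, so free measurements lose nothing at $\alpha=1/2$.

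**Lemma 4.1.** *For every $\alpha>0$ there is $K=K(c,\alpha)$ such that $D_\alpha^*(\rho\|\sigma)-D^{\rm FC}_\alpha\le K\|[Q,R]\|_2^2$.*

*Proof.* For expressions in $Q,R$, write $A\simeq A'$ if $|\operatorname{Tr}X(A-A')|\le K_X\|[Q,R]\|_2^2$ for every expression $X$. We claim that for self-adjoint expressions $A,E$,
$$\log(e^Ee^Ae^E)\simeq A+2E.\tag{4.2}$$
Put $L_s=\log(e^{sE}e^Ae^{sE})$. In an eigenbasis of $L_s$ we have $(\dot L_s)_{ij}=t\coth(t/2)E_{ij}$, where $t$ is the difference of the $i$th and $j$th eigenvalues. Since $0\le t\coth(t/2)-2\le t^2/6$,
$$|\operatorname{Tr}X(\dot L_s-2E)|\le\tfrac16\|[L_s,X]\|_2\,\|[L_s,E]\|_2.$$
Applying (E1), uniformly in $s\in[0,1]$, and integrating proves (4.2).

In particular $\log W_Q\simeq\log W_R+2\log M$. This settles $\alpha=1$, because
$$D(\rho\|\sigma)-D_1^{\rm FC}=\operatorname{Tr}Q(\log W_Q-\log W_R-2\log M).$$

For $\alpha\ne1$, write the last terms of (2.2) and (4.1) as $\operatorname{Tr}\log(I+e^{A_1})$ and $\operatorname{Tr}\log(I+e^{A_2})$. By (4.2),
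$$A_1\simeq\alpha\log W_Q+(1-\alpha)\log W_R\simeq\log W_R+2\alpha\log M\simeq A_2.$$
By convexity, the difference of the two traces lies between the numbers $\operatorname{Tr}(I+e^{-A_j})^{-1}(A_1-A_2)$, $j=1,2$. Both are bounded in modulus by $K\|[Q,R]\|_2^2$. ∎

**Theorem 4.2.** *Let $\alpha\in(0,+\infty)\setminus\{1/2\}$. There are $\kappa,K>0$, depending only on $c$ and $\alpha$, such that for all $N$, all $k\ge0$ and all $cI\le Q,R\le(1-c)I$,*
$$\kappa\|[Q,R]\|_2^2-Kk\le D_\alpha^*(\rho\|\sigma)-D^{[k]}_\alpha(\rho\|\sigma)\le K\|[Q,R]\|_2^2.$$
*In the first inequality the constants can be chosen independently of $\alpha\in[1,2]$.*

*Proof.* The second inequality follows from Lemma 4.1. Refining a POVM cannot decrease the divergence. For the first inequality it therefore suffices to consider a POVM $(|v_y\rangle\langle v_y|)_y$ with $\nu(v_y)\le k$. Let $P_y$ be companion projections and let $p,q$ be the outcome distributions.

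*Step 1: an identity for $\alpha>1$.* Put $\theta=\frac{\alpha-1}{2\alpha}\in(0,\frac12)$ and
$$Z=\operatorname{Tr}(\sigma^{-\theta}\rho\sigma^{-\theta})^\alpha,\qquad\tau=\frac{(\sigma^{-\theta}\rho\sigma^{-\theta})^\alpha}Z,\qquad Z_0=\sum_yp(y)^\alpha q(y)^{1-\alpha},\qquad\mu=\frac{p^\alpha q^{1-\alpha}}{Z_0}.$$
On the strip $0\le\operatorname{Re}z\le\frac12$ consider
$$F_y(z)=\tau^{1/2-z}\sigma^zv_y,\qquad u_y(z)=\log\|F_y(z)\|^2.$$
The function $u_y$ is smooth, bounded and subharmonic, and its Laplacian is bounded. Moreover,
$$u_y(\theta)=\log p(y)-\tfrac1\alpha\log Z,\qquad u_y(\tfrac12+it)=\log q(y),\qquad u_y(it)=\log w_t(y),$$
where $w_t$ is the outcome distribution in the state $\sigma^{-it}\tau\sigma^{it}$.

The Green function of the strip with pole $\theta$ is
$$G(s+it)=\frac1{4\pi}\log\frac{\sin^2\pi(s+\theta)+\sinh^2\pi t}{\sin^2\pi(s-\theta)+\sinh^2\pi t}\ge\frac{\sin2\pi\theta\,\sin2\pi s}{4\pi\cosh^2\pi t}.\tag{4.3}$$
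The harmonic measure has mass $2\theta$ on the right boundary line. On the left line it has mass $1/\alpha$ and density
$$b(t)=\frac{\sin2\pi\theta}{2(\sin^2\pi\theta+\sinh^2\pi t)}\ge\frac{\sin2\pi\theta}{2\cosh^2\pi t}.\tag{4.4}$$
Green's formula reads
$$u_y(\theta)=\int b(t)\log w_t(y)\,\mathrm dt+2\theta\log q(y)-\iint G\,\nabla^2u_y.$$
Multiplying by $\alpha$ and averaging over $\mu$ gives
$$\frac1\alpha\log\frac Z{Z_0}=\int b(t)D(\mu\|w_t)\,\mathrm dt+\sum_y\mu(y)\iint G\,\nabla^2u_y.\tag{4.5}$$
All integrands on the right are non-negative.

*Step 2: the Laplacian.* Write $\sigma=\varrho_B$ and $\tau=\varrho_H$. The matrix $H$ corresponds to $h=\alpha\log(W_R^{-\theta}W_QW_R^{-\theta})$, and $\|H\|,\|B\|\le K$. Since $Q$ and $R$ are expressions in $h$ and $\log W_R$, (E1) gives
$$\chi:=\|[H,B]\|_2\ge\kappa\|[Q,R]\|_2.\tag{4.6}$$
Put
$$g(z)=e^{(1/2-z)H}e^{zB},\qquad Y(z)=B-e^{-zB}He^{zB},\qquad\Phi_y(z)=P_y^\perp Y(z)P_y.$$
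By (2.3), $F_y'$ equals $J(gYg^{-1})F_y$ plus a multiple of $F_y$. Thus $\nabla^2u_y$ is four times the left side of (3.2), for the vector $F_y/\|F_y\|$ and the matrix $gYg^{-1}$.

This vector has nullity at most $k$, and by (2.7) the projection onto $g\operatorname{ran}P_y$ is a companion projection for it. The norms of $g,g^{-1},Y$ are at most $K$ on the strip. So (3.2) and (3.3) give
$$\nabla^2u_y(z)\ge\kappa\|\Phi_y(z)\|_2^2-Kk.\tag{4.7}$$

*Step 3: the uncertainty relation.* Fix $|t|\le1$. We have $\sigma^{-it}\tau\sigma^{it}=\varrho_{H_t}$ with $H_t=e^{-itB}He^{itB}$. The matrix $Y(it)=B-H_t$ is self-adjoint, and $[H_t,Y(it)]=-Y'(it)$ has Hilbert–Schmidt norm $\chi$. Lemma 3.2 therefore gives
$$\chi^2\le K_0\Big(D(\mu\|w_t)+\sum_y\mu(y)\big(\|\Phi_y(it)\|_2^2+\|\Phi_y'(it)\|_2^2\big)+k\Big).$$
Since $\|Y'\|_2,\|Y''\|_2\le K\chi$ on the strip, for $0<s<\frac14$ we have
$$\|\Phi_y(it)\|_2^2+\|\Phi_y'(it)\|_2^2\le2\|\Phi_y(s+it)\|_2^2+2\|\Phi_y'(s+it)\|_2^2+K_1s^2\chi^2.$$
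Fix $s$ with $K_0K_1s^2\le\frac12$. The disc of radius $s/2$ about $s+it$ lies in the rectangle $\Omega=[\frac s2,\frac38]+i[-2,2]$. As $\Phi_y$ is holomorphic, the mean value inequality and the Cauchy estimates bound the first two terms on the right by $K\iint_\Omega\|\Phi_y\|_2^2$. Using (4.7), we obtain
$$\chi^2\le K\Big(D(\mu\|w_t)+\sum_y\mu(y)\iint_\Omega\nabla^2u_y+k\Big).$$
Integrating over $|t|\le1$ and comparing with (4.3)–(4.5) yields
$$\chi^2\le K\Big(\frac{\log(Z/Z_0)}{\alpha\sin2\pi\theta}+k\Big).$$

Here $\log(Z/Z_0)=(\alpha-1)\big(D_\alpha^*(\rho\|\sigma)-D_\alpha(p\|q)\big)$, so (4.6) proves the claim for $\alpha>1$. For $\alpha\in(1,2]$ all constants above are uniform, and $\alpha\sin2\pi\theta\ge2(\alpha-1)$. Letting $\alpha\searrow1$ for a fixed POVM gives the case $\alpha=1$.

*Step 4: orders below one.* Let $\frac12<\alpha<1$ and put
$$\alpha'=\frac\alpha{2\alpha-1}>1,\qquad\theta=\frac{1-\alpha}{2\alpha}=\frac{\alpha'-1}{2\alpha'}.$$
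Let $S=\sigma^\theta\rho\sigma^\theta$, $E=\sigma^\theta S^{\alpha-1}\sigma^\theta$ and $\rho'=E\rho E=\sigma^\theta S^{2\alpha-1}\sigma^\theta$. Then
$$Z:=\mathcal Q_{\alpha,\alpha}(\rho\|\sigma)=\operatorname{Tr}S^\alpha=\operatorname{Tr}\rho E=\mathcal Q_{\alpha',\alpha'}(\rho'\|\sigma).$$
Put $p'(y)=\langle v_y,\rho'v_y\rangle$, $Z_0=\sum p^\alpha q^{1-\alpha}$ and $Z_0'=\sum p'^{\alpha'}q^{1-\alpha'}$. Since $\frac1{2\alpha}+\frac1{2\alpha'}=1$, the Cauchy–Schwarz and Hölder inequalities give
$$Z=\sum_y\langle\rho^{1/2}v_y,\rho^{1/2}Ev_y\rangle\le\sum_y\sqrt{p(y)p'(y)}\le Z_0^{1/(2\alpha)}\,Z_0'^{\,1/(2\alpha')}.$$
Equivalently, $\frac1\alpha\log(Z_0/Z)\ge\frac1{\alpha'}\log(Z/Z_0')$.

The right side does not change when $\rho'$ is normalized. The normalized state is $\widehat\omega_{Q'}$ with
$$W_{Q'}=W_R^\theta(W_R^\theta W_QW_R^\theta)^{2\alpha-1}W_R^\theta.$$
The symbol $Q'$ is bounded away from $0$ and $I$ in terms of $c$. Because $2\alpha-1\ne0$, the matrix $Q$ is an expression in $Q',R$, so $\|[Q',R]\|_2\ge\kappa\|[Q,R]\|_2$. The claim for $\alpha$ thus follows from the claim for $\alpha'$.

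For $\alpha<\frac12$, interchange $\rho$ and $\sigma$ and replace $\alpha$ by $1-\alpha$. ∎

### 4.2 Regularized quantities

We return to the chain of Section 2.3. By (R1) and (4.1),
$$\frac1n\|[Q_n,R_n]\|_2^2\to\Xi,\qquad\frac1n\psi_\alpha^{\rm FC}(Q_n\|R_n)\to\frac1{2\pi}\int_0^{2\pi}\psi^{\rm FC}_\alpha(\hat{\mathbf q}(x)\|\hat{\mathbf r}(x))\,\mathrm dx.\tag{4.8}$$
Theorem 4.2 then has the following consequence.

**Corollary 4.3.** *Assume (1.1). Let $k_n=o(n)$ and $\alpha\in(0,+\infty)\setminus\{1/2\}$. Every limit point of $\frac1nD_\alpha^{[k_n]}(\rho_n\|\sigma_n)$ lies between $D_\alpha^{*,\rm reg}-K\Xi$ and $D_\alpha^{*,\rm reg}-\kappa\Xi$, where $\kappa,K$ depend only on $c$ and $\alpha$.*

For the direct exponents we need an infinitesimal form of the dependence on $z$.

**Lemma 4.4.** *If $\Xi>0$ and $0<\alpha<1$, then $\partial_z\psi^{\rm reg}_{\alpha,z}\big|_{z=1}<0$.*

*Proof.* For faithful states $\rho,\sigma$ put $X=\rho^\alpha$, $Y=\sigma^{1-\alpha}$ and $S=X^{1/2}YX^{1/2}$. Differentiation gives
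$$\partial_z\mathcal Q_{\alpha,z}(\rho\|\sigma)\big|_{z=1}=\operatorname{Tr}S(\log S-\log X)-\operatorname{Tr}XY\log Y.$$
The two terms are the Umegaki and the Belavkin–Staszewski relative entropies of the pair $(S,X)$. These coincide for commuting operators, and the first is strictly smaller otherwise [23, Section 4.1]. Now $S$ commutes with $X$ exactly when $\rho$ commutes with $\sigma$.

Two quasi-free densities commute exactly when their symbols do, as the one-particle sector shows. It remains to differentiate the integral in (R2). ∎

### 4.3 Error exponents

For $\delta\ge0$ we optimize over sequences of tests $T_n\in\mathcal T_{\delta n}$, and define
$$\begin{aligned}
\mathrm s^{[\delta]}_\varepsilon&=\sup\big\{\liminf-\tfrac1n\log\varepsilon_1(T_n):\ \limsup\varepsilon_0(T_n)\le\varepsilon\big\},\\
\mathrm c^{[\delta]}&=\sup\big\{\liminf-\tfrac1n\log(\varepsilon_0(T_n)+\varepsilon_1(T_n))\big\},\\
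\mathrm d_r^{[\delta]}&=\sup\big\{\liminf-\tfrac1n\log\varepsilon_0(T_n):\ \liminf-\tfrac1n\log\varepsilon_1(T_n)>r\big\},\\
\mathrm{sc}_r^{[\delta]}&=\inf\big\{\limsup-\tfrac1n\log(1-\varepsilon_0(T_n)):\ \liminf-\tfrac1n\log\varepsilon_1(T_n)>r\big\}.
\end{aligned}$$
Free tests correspond to $\delta=0$, and unrestricted tests to $\delta\ge d$.

**Theorem 4.5.** *Assume (1.1). There are $\kappa,K>0$, depending only on $c$, such that for all $\varepsilon\in[0,1)$ and $\delta\ge0$,*
$$D^{\rm reg}-K\Xi\le\mathrm s^{[\delta]}_\varepsilon\le D^{\rm reg}-\kappa\Xi+K\delta.$$

*Proof.* Let $T\in\mathcal T_k$ and $\alpha>1$. Keeping one term in the Rényi divergence of the measurement $(T,I-T)$ gives
$$-\log(1-\varepsilon_0(T))\ge\frac{\alpha-1}\alpha\Big(-\log\varepsilon_1(T)-D_\alpha^{[k]}(\rho_n\|\sigma_n)\Big).\tag{4.9}$$
By Theorem 4.2 and (4.8), it follows that $\mathrm s^{[\delta]}_\varepsilon\le D^{\rm reg}_{\alpha,\alpha}-\kappa\Xi+K\delta$, uniformly for $\alpha\in(1,2]$. Letting $\alpha\searrow1$ proves the upper bound.

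For the lower bound, perform the Fuchs–Caves measurement and accept $\rho_n$ when $p(y)>e^{nr}q(y)$. This is a free test. For $\alpha\in(0,1)$ it satisfies
$$\varepsilon_1\le e^{-nr},\qquad\varepsilon_0\le e^{(1-\alpha)(nr-D_\alpha^{\rm FC})}.$$
Using (4.8) and letting $\alpha\nearrow1$, we obtain
$$\mathrm s_0^{[0]}\ge\frac1{2\pi}\int_0^{2\pi}D_1^{\rm FC}(\hat{\mathbf q}(x)\|\hat{\mathbf r}(x))\,\mathrm dx.\tag{4.10}$$
Now apply Lemma 4.1 at each $x$. ∎

Write $\psi(\alpha)=\psi^{\rm reg}_{\alpha,1}$. The next lemma is the converse bound for the Chernoff and direct exponents.

**Lemma 4.6.** *Assume (1.1) and $\Xi>0$. Let $0<\alpha<1$ and $\ell=\psi'(\alpha)$. There is $\delta>0$ such that for all large $n$ and all $T\in\mathcal T_{\delta n}$,*
$$\varepsilon_0(T)+e^{n\ell}\varepsilon_1(T)\ge e^{n(\psi(\alpha)+(1-\alpha)\ell+\delta)}.$$

*Proof.* Put $A=\rho_n$, $B=e^{n\ell}\sigma_n$, $Z=\operatorname{Tr}A^\alpha B^{1-\alpha}$ and
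$$\phi(\beta,z)=\lim\tfrac1n\log\mathcal Q_{\beta,z}(A\|B)=\psi^{\rm reg}_{\beta,z}+(1-\beta)\ell.$$
By the choice of $\ell$ and Lemma 4.4,
$$\partial_\beta\phi(\alpha,1)=0,\qquad\partial_z\phi(\alpha,1)<0.\tag{4.11}$$
Suppose that the lemma fails. Then, along a subsequence, there are $k=o(n)$ and tests $T\in\mathcal T_k$ with
$$\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\le e^{o(n)}Z.\tag{4.12}$$
All asymptotic statements below refer to this subsequence.

*Step 1: a large trace.* Let $P^A_a,P^B_b$ be the spectral projections of $A,B$. Mellin inversion gives, for every $s\in(0,1)$,
$$\Pi:=\sum_{a,b}\frac{ab}{a+b}P^A_aP^B_b=\frac12\int_{\mathbb R}\frac{A^{s+it}B^{1-s-it}}{\sin\pi(s+it)}\,\mathrm dt.\tag{4.13}$$
Following Nussbaum and Szkoła [4], give the pair $(a,b)$ the probability $a^\alpha b^{1-\alpha}\operatorname{Tr}(P_a^AP_b^B)/Z$. Then
$$\tfrac1n\log\mathbb E(a/b)^u\to\phi(\alpha+u,1)-\phi(\alpha,1),$$
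and this limit is $o(u)$ as $u\to0$. By Markov's inequality, $\frac1n\log(a/b)\to0$ in probability. Since $\frac{ab}{a+b}\ge\frac12a^\alpha b^{1-\alpha}e^{-|\log(a/b)|}$, we get $\operatorname{Tr}\Pi\ge e^{-o(n)}Z$.

One of $|\operatorname{Tr}T\Pi|$ and $|\operatorname{Tr}(I-T)\Pi|$ is at least $\frac12\operatorname{Tr}\Pi$. The substitution $(A,B,T,\alpha)\mapsto(B,A,I-T,1-\alpha)$ preserves $Z$, (4.11) and (4.12), and replaces $\Pi$ by $\Pi^*$. Passing to a further subsequence, we may therefore assume the first alternative. Formula (4.13) with $s=\alpha/2$ then provides points $w=\frac\alpha2+it$, depending on $n$, with
$$|\operatorname{Tr}TA^wB^{1-w}|\ge e^{-o(n)}Z.\tag{4.14}$$

*Step 2: large overlaps.* Write $T=\sum_y|v_y\rangle\langle v_y|$ with $\nu(v_y)\le k$, and put
$$\xi_y=B^{\frac{1-\alpha}2}A^{\bar w}v_y,\qquad\eta_y=B^{\frac{1-\alpha}2}B^{\bar w}v_y.$$
These vectors have nullity at most $k$, and
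$$\sum_y\langle\xi_y,\eta_y\rangle=\operatorname{Tr}TA^wB^{1-w},\qquad\sum_y\|\xi_y\|^2\le Z,\qquad\sum_y\|\eta_y\|^2=\operatorname{Tr}BT.$$
By (4.12) and (4.14),
$$\vartheta:=\frac{\sum_y|\langle\xi_y,\eta_y\rangle|}{2\sum_y(\|\xi_y\|^2+\|\eta_y\|^2)}\ge e^{-o(n)}.$$
Call $y$ *good* if $|\langle\xi_y,\eta_y\rangle|\ge\vartheta(\|\xi_y\|^2+\|\eta_y\|^2)$. The good indices carry at least half of $\sum_y|\langle\xi_y,\eta_y\rangle|$. For each of them, the normalized overlap is at least $\vartheta$, and $\vartheta\le\|\xi_y\|/\|\eta_y\|\le1/\vartheta$.

Let $T_0=\sum_{y\text{ good}}|v_y\rangle\langle v_y|$ and $T_1=A^{-it}T_0A^{it}$. Both lie between $0$ and $I$, and
$$\operatorname{Tr}B^{1-\alpha}A^{\alpha/2}T_1A^{\alpha/2}=\sum_{y\text{ good}}\|\xi_y\|^2\ge\vartheta\sum_{y\text{ good}}|\langle\xi_y,\eta_y\rangle|\ge e^{-o(n)}Z.\tag{4.15}$$

*Step 3: an operator inequality.* Fix $\lambda\in(0,1)$. Apply Lemma 3.3 to each good pair, conjugate by $B^{-(1-\alpha)/2}$, and sum over the good indices. Since $k=o(n)$ and $\log(1/\vartheta)=o(n)$, this gives
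$$A^{\alpha/2}T_1A^{\alpha/2}\le e^{o(n)}\sum_S\lambda^{|S|}\,\tilde\gamma_S\,B^{\bar w}T_0B^w\,\tilde\gamma_S^*,\qquad\tilde\gamma_S=B^{-\frac{1-\alpha}2}\gamma_SB^{\frac{1-\alpha}2}.$$
By (2.3) and (1.1), $\|\tilde\gamma_S\|\le K^{|S|}$. By (2.1), $\|B^{\bar w}T_0B^w\|_{1/\alpha}\le(\operatorname{Tr}BT_0)^\alpha\le(\operatorname{Tr}BT)^\alpha$. Taking Schatten norms and using (4.12), we get
$$\|A^{\alpha/2}T_1A^{\alpha/2}\|_{1/\alpha}\le e^{o(n)}(1+\lambda K^2)^{2nd}Z^\alpha.$$
The operator $T_1$ does not depend on $\lambda$, and $\lambda$ is arbitrary. Hence
$$\operatorname{Tr}(A^{\alpha/2}T_1A^{\alpha/2})^{1/\alpha}\le e^{o(n)}Z.\tag{4.16}$$

*Step 4: the contradiction.* Fix $0<s<\alpha$. By Hölder's inequality, the left side of (4.15) is at most
$$\|A^{s/2}T_1A^{s/2}\|_{1/s}\ \big\|A^{\frac{\alpha-s}2}B^{1-\alpha}A^{\frac{\alpha-s}2}\big\|_{1/(1-s)}.$$
The first factor is at most $e^{o(n)}Z^s$, by (2.1) and (4.16). The second equals $\mathcal Q_{\beta,z}(A\|B)^{1-s}$ with $\beta=\frac{\alpha-s}{1-s}$ and $z=\frac1{1-s}$. Letting $n\to\infty$, we find
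$$\phi\Big(\frac{\alpha-s}{1-s},\frac1{1-s}\Big)\ge\phi(\alpha,1)\qquad\text{for all }0<s<\alpha.$$
For small $s$ this contradicts (4.11). ∎

**Theorem 4.7.** *Assume (1.1), and let $\mathrm c,\mathrm d_r,\mathrm{sc}_r$ be the unrestricted exponents (2.6).*

*(i) If $\hat{\mathbf q}(x)$ and $\hat{\mathbf r}(x)$ commute almost everywhere, then for all $\varepsilon\in[0,1)$ and $r>0$,*
$$\mathrm s^{[0]}_\varepsilon=D^{\rm reg},\qquad\mathrm c^{[0]}=\mathrm c,\qquad\mathrm d_r^{[0]}=\mathrm d_r,\qquad\mathrm{sc}_r^{[0]}=\mathrm{sc}_r.$$
*All of these are attained by post-processing the Fuchs–Caves measurement.*

*(ii) Otherwise, each of the following strict inequalities holds for some $\delta>0$, which may depend on the symbols and on $r$:*

- $\mathrm s_\varepsilon^{[\delta]}<D^{\rm reg}$ *for every $\varepsilon\in[0,1)$;*
- $\mathrm c^{[\delta]}<\mathrm c$;
- $\mathrm d_r^{[\delta]}<\mathrm d_r$ *if $0<r<D^{\rm reg}$;*
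- $\mathrm{sc}_r^{[\delta]}>\mathrm{sc}_r$ *if the last supremum in (2.6) is attained at some $\alpha\in(1,+\infty)$.*

*Proof.* (i) The Stein exponent is covered by Theorem 4.5 and its proof. For commuting symbols, (4.1) coincides with (2.2) for every $z$. By (4.8), the Fuchs–Caves outcome distributions therefore have the same regularized Rényi divergences as $\rho_n,\sigma_n$. All their probabilities are at least $c^{nd}$. By (R3), this classical pair has the exponents (2.6), and every classical test on its outcomes is a free test.

(ii) Here $\Xi>0$, so the first inequality follows from Theorem 4.5.

The function $\psi$ is smooth and convex, with $\psi(0)=\psi(1)=0$ and $\psi'(1)=D^{\rm reg}$. Apply Lemma 4.6 at a point $\alpha\in(0,1)$ with $\psi'(\alpha)=0$. This gives $\mathrm c^{[\delta]}\le-\psi(\alpha)-\delta<\mathrm c$.

If $0<r<D^{\rm reg}$, then by continuity $r=\alpha\psi'(\alpha)-\psi(\alpha)$ for some $\alpha\in(0,1)$. Put $\ell=\psi'(\alpha)$ and $E=r-\ell=-\psi(\alpha)-(1-\alpha)\ell$. Inserting this $\alpha$ in (2.6) gives $\mathrm d_r\ge E$. Any sequence of tests admissible for $\mathrm d_r^{[\delta]}$ eventually satisfies $e^{n\ell}\varepsilon_1\le e^{-nE}$. Lemma 4.6 then forces $\varepsilon_0\ge e^{-n(E-\delta)}-e^{-nE}$. Hence $\mathrm d_r^{[\delta]}\le E-\delta<\mathrm d_r$.

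Finally, suppose that $\alpha>1$ attains the supremum defining $\mathrm{sc}_r$. By (4.9), Theorem 4.2 and (4.8),
$$\mathrm{sc}_r^{[\delta]}\ge\mathrm{sc}_r+\tfrac{\alpha-1}\alpha(\kappa\Xi-K\delta),$$
which exceeds $\mathrm{sc}_r$ for small $\delta$. ∎

**Remark 4.8.** The condition in the last item holds at least for $D^{\rm reg}<r\le\sup_{\alpha>1}D^{\rm reg}_{\alpha,\alpha}$. For such $r$ the function being maximized is positive near $\alpha=1$, and its limits at $1$ and at $+\infty$ are non-positive.

**Remark 4.9.** By Lemma 2.2, the gaps in (ii) apply to every protocol with at most $\delta n/m$ interacting gates, each acting on at most $m$ Majorana operators. There is no restriction on the numbers of ancillas, quadratic gates or rounds of feed-forward.

## 5 Nearby hypotheses

Theorem 4.5 determines the loss up to constant factors. For free tests with vanishing type I error, and symbols close to each other, we now find the leading term of the exponent. The comparison of Fisher informations in the following proof is that of Braunstein and Caves [28].

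**Lemma 5.1.** *In the setting of Section 4.1, let $\Delta=\|Q-R\|$. There is $K=K(c)$ such that*
$$2D_{1/2,1/2}(\rho\|\sigma)-KN\Delta^3\le D_1^{\rm FC}\le D_1^{[0]}(\rho\|\sigma)\le2D_{1/2,1/2}(\rho\|\sigma)+KN\Delta^3.$$

*Proof.* The middle inequality holds by definition. For the first, note that $\|\log M\|\le K\Delta$ by (E3), since $M=I$ when $Q=R$. By (4.1), the function $f(\alpha)=\psi_\alpha^{\rm FC}$ therefore satisfies $|f'''|\le KN\Delta^3$ on $[0,1]$. As $f(0)=f(1)=0$, Taylor's formula gives
$$D_1^{\rm FC}=f'(1)=-4f(\tfrac12)+O(N\Delta^3)=2D_{1/2,1/2}(\rho\|\sigma)+O(N\Delta^3).$$

For the last inequality, let $v$ be a Gaussian unit vector and let $V$ be an isometry onto $L(v)$. For self-adjoint antisymmetric $H$,
$$\log\langle v,e^{J(H)}v\rangle=\tfrac12\operatorname{Tr}\log(V^*e^HV).\tag{5.1}$$
To see this, replace $H$ by $sH$. Both sides vanish at $s=0$. By (2.7) and (3.1), both have derivative $\frac12\operatorname{Tr}P_sH$, where $P_s$ projects onto $e^{sH/2}L(v)$.

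Let $\rho^{(s)}=\widehat\omega_{Q+s(R-Q)}$, and let $p_s$ be its outcome distribution under a POVM of Gaussian rank-one operators. By (5.1) and (E3), $|\partial_s^3\log p_s(y)|\le KN\Delta^3$ for every outcome $y$ and all $s\in[0,1]$. Let $\mathcal I$ be the Fisher information of $p_s$ at $s=0$. Expanding $\log p_s(y)$ and averaging over $p_0$ gives
$$D(p_0\|p_1)\le\tfrac12\mathcal I+KN\Delta^3.$$

The function $g(s)=D_{1/2,1/2}(\rho\|\rho^{(s)})$ satisfies $g(0)=g'(0)=0$, and $|g'''|\le KN\Delta^3$ by (2.2) and (E3). By data processing, $g(s)\ge D_{1/2}(p_0\|p_s)=\frac14\mathcal Is^2+o(s^2)$. Hence
$$\tfrac12\mathcal I\le g''(0)\le2g(1)+KN\Delta^3,$$
which completes the proof. ∎

**Theorem 5.2.** *Assume (1.1), and let $\Delta=\operatorname{ess\,sup}_x\|\hat{\mathbf q}(x)-\hat{\mathbf r}(x)\|$. There is $K=K(c)$ such that*
$$\big|\mathrm s_0^{[0]}-2D^{\rm reg}_{1/2,1/2}\big|\le Kd\,\Delta^3.$$

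*Proof.* Every free test satisfies $-(1-\varepsilon_0)\log\varepsilon_1\le D_1^{[0]}(\rho_n\|\sigma_n)+\log2$. Since $\|Q_n-R_n\|\le\Delta$, the upper bound follows from Lemma 5.1 with $N=nd$. The lower bound follows from (4.10), Lemma 5.1 with $N=d$, and (R2). ∎

**Corollary 5.3.** *Let $d=2$ and $\beta>0$, and let $\boldsymbol\sigma$ be the vector of Pauli matrices. Let*
$$\hat{\mathbf q}(x)=\big(I+e^{\beta\,\mathbf n(x)\cdot\boldsymbol\sigma}\big)^{-1},\qquad\hat{\mathbf r}(x)=\big(I+e^{\beta\,\mathbf m(x)\cdot\boldsymbol\sigma}\big)^{-1},$$
*where $\mathbf n(x),\mathbf m(x)\in\mathbb R^3$ are measurable unit vectors at a constant angle $\varphi$. Then*
$$\lim_{\varphi\to0}\frac{\mathrm s_0^{[0]}}{D^{\rm reg}}=\frac{\tanh\beta}\beta.$$
*In particular, the free Stein exponent can be an arbitrarily small fraction of the unrestricted one.*

*Proof.* We have $W_{\hat{\mathbf q}}=e^{-\beta\mathbf n\cdot\boldsymbol\sigma}$ and $\hat{\mathbf q}=\frac12(I-\tanh\frac\beta2\;\mathbf n\cdot\boldsymbol\sigma)$, and similarly for $\hat{\mathbf r}$. Hence
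$$D^{\rm reg}=\beta\tanh(\beta/2)\,(1-\cos\varphi).$$
A positive $2\times2$ matrix $S$ of determinant one satisfies $\det(I+S^{1/2})=2+\sqrt{2+\operatorname{Tr}S}$. So (2.2) gives
$$\begin{aligned}2D^{\rm reg}_{1/2,1/2}&=-4\log\frac{2+\sqrt{4\cosh^2\beta-2(1-\cos\varphi)\sinh^2\beta}}{2+2\cosh\beta}\\&=\tanh\beta\,\tanh(\beta/2)\,(1-\cos\varphi)+O(\varphi^4).\end{aligned}$$
For fixed $\beta$ we have $\Delta=O(\varphi)$, and Theorem 5.2 gives the limit. ∎
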